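# The Price of Rank Normalization in Budgeted Active Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Active experimentation systems often replace uncertainty scores by their ranks before deciding whom to enroll in a randomized controlled trial (RCT). We determine exactly how much accuracy this costs. Enrolling with probability proportional to the posterior variance of the treatment effect matches the benchmark of optimal importance sampling, with constant one, at every budget and for every prior on a linear class. Any other rule based on the normalized variances loses, in the worst case, exactly the exponential of a Rényi divergence of order $2/3$. On a pool of $n$ profiles, the best rule that sees only ranks loses the factor
$$D_n=\sum_{k=1}^n\big(k^{2/3}-(k-1)^{2/3}\big)^3=\tfrac{8}{27}\ln n+O(1).$$
An explicit lottery attains it, and memory does not help. In contrast, on two-segment populations no deterministic function of the current rankings asymptotically beats uniform enrollment. We also prove an oracle inequality without linearity, for sequential and batched enrollment.

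## 1. Introduction

Learning a conditional average treatment effect (CATE) from a small RCT requires choosing where to randomize. In large systems the CATE learner is a black box, typically initialized on observational (OBS) logs. It gives the designer one uncertainty score per candidate.

Gao et al. (2026) build an experimentation framework on this interface. They rank the pool by uncertainty, domain discrepancy and overlap deficit, and enroll the units with the largest weighted sum of ranks. Their analysis bounds the error in terms of the realized information matrix. To obtain a rate, they assume that this matrix is well conditioned. The effect of ranking itself is not analyzed, which leaves a basic question: *how much experimental budget is lost when the designer sees only the order of the uncertainties?*

Two lines of work come close. Optimal subsampling identifies good sampling distributions, but computes them from features and noise levels (Sabato and Munos, 2014; Ma et al., 2020). Stochastic acquisition needs only scores or ranks, but its support is mainly empirical (Kirsch et al., 2023). We connect the two by an exact formula. Our contributions are as follows.

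**(i)** We compute the worst-case loss of every rule based on normalized posterior variances. Proportional enrollment is the only one that loses nothing against the optimal subsampling benchmark.

**(ii)** We compute the smallest loss achievable from any finite summary of the variances. For ranks it is $D_n$, which is below $5.4$ for a pool of 1.2 million. Deterministic rank aggregation can lose a factor arbitrarily close to $n$.

**(iii)** We extend the guarantees to nonlinear effects and to batches. We also obtain a frequentist bound for the ridge estimator of Gao et al., with no conditioning assumption.

Section 2 states the problem, Section 3 gives the algorithm, Section 4 presents the results, and Section 5 concludes. Appendix A reviews related work and Appendix B contains the proofs.

## 2. Problem Formulation

**Notation.** The pool consists of $n\ge2$ covariate profiles $u\in[n]$, and the target population is uniform on them. Write $\|f\|_n^2=n^{-1}\sum_uf(u)^2$, and let $\Delta_n$ be the probability simplex. The mean outcomes are $\mu=(\mu_0,\mu_1)\in[0,1]^{2n}$, and the CATE is $\tau=\mu_1-\mu_0$.

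**Assumption 2.1 (Experiments).** Enrolling profile $u$ yields a fresh unit. It receives $T\sim\mathrm{Bern}(p)$ and returns $Y\sim\mathrm{Bern}(\mu_T(u))$. The designer chooses $p\in[f_{\min},f_{\max}]$, where $0<f_{\min}\le\frac12\le f_{\max}<1$.

Profiles may thus be enrolled repeatedly, as in the hard family of Gao et al. Remark B.3 treats enrollment without replacement.

**Assumption 2.2 (Arbitrary prior).** After the log has been seen, $\mu$ has some distribution $\Pi$. The learner reports the posterior mean and variance of each $\tau(u)$.

Let $\mathcal F_t$ be the history after $t$ enrollments. Let $\hat\mu_t,\hat\tau_t$ be the posterior means and $C_t$ the posterior covariance matrix of $\tau$. The uncertainty score is $v_t(u)=C_t(u,u)$, the quantity that ensemble disagreement is meant to approximate. Its normalization is $\bar v_t=v_t/\sum_uv_t(u)$. If $C_t=0$, the error is zero and later choices are irrelevant. The risk is the expected squared PEHE (precision in estimating heterogeneous effects):
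$$\mathsf R_B=\mathbb E\|\hat\tau_B-\tau\|_n^2=\mathbb E\,\mathrm{tr}(C_B)/n .$$

**Benchmark.** For a subspace $W\subseteq\mathbb R^n$ with orthogonal projection $P$, define the leverage $\ell(u)=nP_{uu}$. For linear functions of features $\phi$ with invertible second moment $\Sigma_X$, this is $\phi(u)^\top\Sigma_X^{-1}\phi(u)$. Put
$$\sigma^2(\mu;u)=\min_{p\in[f_{\min},f_{\max}]}\left\{\frac{\mu_1(u)(1-\mu_1(u))}{p}+\frac{\mu_0(u)(1-\mu_0(u))}{1-p}\right\},\tag{1}$$
$$G_W(\mu)=\Big(\frac1n\sum_u\sigma(\mu;u)\sqrt{\ell(u)}\Big)^2,\qquad G_W^0=G_W(\mathbb E\mu).$$

By Cauchy–Schwarz,
$$G_W(\mu)=\inf_{q\in\Delta_n}\sum_u\frac{\sigma^2(\mu;u)\,\ell(u)}{n^2q(u)}\le\dim W.$$
This is the variance criterion of importance-weighted least squares, minimized over enrollment and treatment probabilities. For segments of masses $\omega_j$, it is the Neyman optimum $(\sum_j\sigma_j\sqrt{\omega_j})^2$.

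**Objective.** The *price* of a sequential design is the smallest $c$ such that $\mathsf R_B\le c\,G_W^0/B$ for every budget $B$, every $W$, and every prior with $\tau\in W$ almost surely. We want the lowest price available from a given kind of information.

## 3. Methodology

**Algorithm 1: Enrollment by uncertainty lottery**

*Input:* batch size $m$, number of rounds $K$, and a measurable map $q:\Delta_n\to\Delta_n$.

In each round:

1. Compute the normalized variances $\bar v$.
2. Draw $m$ profiles independently from $q(\bar v)$.
3. Randomize each unit with the $p$ that minimizes (1) at the current $\hat\mu$.
4. Observe the outcomes and update the posterior.

*Output:* $\hat\tau_B$, where $B=mK$.

The algorithm does not use $W$. Taking $f_{\min}=f_{\max}=\frac12$ gives balanced randomization. Two maps are central.

**Proportional rule.** Take $q(\bar v)=\bar v$.

**Rank lottery.** Sort the profiles by decreasing uncertainty, breaking ties by index. Give the $k$-th profile probability
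$$h_k=a_k^3/D_n,\qquad a_k=k^{2/3}-(k-1)^{2/3}.$$
This rule is unchanged by any strictly increasing distortion of the scores.

The mismatch between uncertainties $w$ and enrollment probabilities $q$ is measured by
$$\rho(w,q)=\Big(\sum_uw(u)^{2/3}q(u)^{1/3}\Big)^{-3}\in[1,\infty].$$
Its logarithm is the Rényi divergence of order $2/3$. By Hölder's inequality, $\rho(w,q)=1$ only when $q=w$.

## 4. Theoretical Analysis

We first show that $\rho$ bounds the price, and then that this bound is exact. Finally, we remove linearity and allow batches.

### 4.1 Finite-sample error bounds

**Theorem 4.1 (Upper bound).** *Let $m=1$, let $\tau\in W$ almost surely, and suppose that $\bar\rho=\sup_w\rho(w,q(w))$ is finite. Then Algorithm 1 satisfies*
$$\mathsf R_B\le\frac{\bar\rho\,G_W^0}{B}\quad\text{for every }B\ge1,\qquad\limsup_{B\to\infty}B\,\mathsf R_B\le\bar\rho\;\mathbb E\,G_W(\mu).$$

The first bound has no burn-in and no remainder, although enrollment depends on past outcomes. The second replaces the prior noise levels by the true ones. On segmented populations, the proportional rule therefore does as well asymptotically as Neyman allocation with known variances.

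The same argument works without a prior.

**Corollary 4.2 (Ridge regression on pseudo-outcomes).** *Fix $\tau=\langle\theta_\star,\phi\rangle$ with $\|\theta_\star\|\le S$, $\phi(u)\in\mathbb R^d$ and $\|\phi(u)\|\le L$. Run Algorithm 1 with $m=1$, $p=\frac12$ and scores*
$$v_t(u)=\phi(u)^\top V_t^{-1}\phi(u),\qquad V_t=\lambda I+\sum_{i\le t}\phi(U_i)\phi(U_i)^\top,\qquad\lambda=4/S^2,$$
*where $U_i$ is the $i$-th enrolled profile. Let $\hat\tau_\lambda$ be the ridge fit to the pseudo-outcomes $2(2T_i-1)Y_i$. Then*
$$\mathbb E\|\hat\tau_\lambda-\tau\|_n^2\le\bar\rho\,(4+L^2S^2)\,\frac{d_{\rm eff}}B,\qquad d_{\rm eff}=\Big(\frac1n\sum_u\sqrt{\ell(u)}\Big)^2\le d .$$

Gao et al. (2026, Corollary 4.6) assume that the Gram matrix dominates $\kappa BI$, and state a squared error of order $d\log(B/\delta)/(\kappa B)$ with probability $1-\delta$. Our bound is in expectation, needs no such assumption, and replaces $d$ by $d_{\rm eff}$. If one segment has mass $1-1/d$ and $d-1$ others share the rest, then $d_{\rm eff}\le4$.

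### 4.2 Lower bounds and exact prices

A *summary* is a finite Borel partition $\mathcal P$ of $\Delta_n$. A *$\mathcal P$-rule* chooses each profile from the cells that contained $\bar v_0,\dots,\bar v_t$, its own earlier choices, the budget, private randomness and fixed side information. It has no other access to the outcomes, the features or the prior.

A *rank rule* is a $\mathcal P$-rule for the partition by order, with ties recorded. Scores computed only from the log and the list of enrolled profiles are available to it. This covers idealized domain and overlap scores.

**Theorem 4.3 (Exact price).**

*(i) The price of Algorithm 1 with $m=1$ is exactly $\sup_w\rho(w,q(w))$.*

*(ii) The lowest price of a $\mathcal P$-rule is exactly*
$$\rho(\mathcal P)=\max_{\mathcal C\in\mathcal P}\ \min_{q\in\Delta_n}\ \sup_{w\in\mathcal C}\rho(w,q).$$
*Moreover, for each $r<\rho(\mathcal P)$ there are finitely many priors, each with $\dim W=1$, and a number $B_0$ with the following property. For every $B\ge B_0$, every $\mathcal P$-rule has $\mathsf R_B\ge rG_W^0/B$ under one of these priors, however treatments are assigned.*

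**Corollary 4.4 (The price of ranks).** *The lowest price of a rank rule is $D_n$. Among fixed lotteries over rank positions, only $h$ attains it. With $H_n=\sum_{k\le n}1/k$, we have $\frac8{27}H_n\le D_n\le1+\frac8{27}H_{n-1}$. The prices of common rules are as follows.*

| Enrollment probabilities | Price |
|---|---|
| Proportional to $v$ | $1$ |
| Rank lottery $h$ | $D_n$ |
| Proportional to $1/\text{rank}$ | $H_n$ |
| Proportional to $v^\beta$, $\beta>0$ | at least $\frac18(n-1)^{2\lvert\beta-1\rvert/(\beta+2)}$ |
| Uniform | $n$ |
| Most uncertain profile | $n^2$ |

One might suspect that these losses are artifacts of the benchmark. However, the proportional rule achieves $G_W^0/B$ on the same instances. Each lower bound therefore also holds against that rule, and against the Bayes-optimal design.

The rank lottery is randomized, whereas the rule of Gao et al. is deterministic. The simplest heterogeneous population shows why this matters.

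Consider two segments of masses $\omega_1,\omega_2$. Profiles in a segment share their means and scores. The four means have independent Beta priors, and $f_{\min}=f_{\max}=\frac12$. Write $\sigma_j^2$ for (1) in segment $j$. The overlap scores are fixed. The domain scores order the segments by $\omega_j/(n_j^{\rm obs}+N_j)$, as the Bayes domain classifier does. Here $n_j^{\rm obs}$ and $N_j$ count logged and enrolled units.

**Theorem 4.5 (Deterministic rank aggregation gains nothing).** *Suppose each round enrolls $m$ units from a segment chosen by a fixed deterministic function of the three current rankings. Then*
$$\liminf_{B\to\infty}B\,\mathsf R_B\ \ge\ \mathbb E[\sigma_1^2+\sigma_2^2]\ =\ \lim_{B\to\infty}B\,\mathsf R_B^{\rm uniform}.$$

This covers weighted rank sums with any weights and any fixed tie-breaking order. The uncertainty ranking pulls toward $N_j\propto\sigma_j^2$, and the domain ranking pulls toward $N_j\propto\omega_j$. These allocations have the same risk. The optimum is their geometric mean, where a deterministic rank rule cannot stay.

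By Theorem 4.1, the proportional rule achieves $\mathbb E(\sigma_1\sqrt{\omega_1}+\sigma_2\sqrt{\omega_2})^2$. For $\omega_1=1/n$, the ratio of the two constants tends to $n$ as $\mathbb E\sigma_2^2\to0$.

### 4.3 Nonlinear effects and batched enrollment

Let $\mathcal E_W=\mathbb E\|\tau-P\tau\|_n^2$ be the approximation error of $W$.

**Theorem 4.6 (Oracle inequality).** *Suppose $q(w)\ge w/\Lambda$ coordinatewise for all $w$. This holds with $\Lambda=1$ for the proportional rule and with $\Lambda=\frac{27}8D_n$ for the rank lottery. For every prior and every $W$ with $G_W^0>0$:*

*(i) If $m=1$, then*
$$\sqrt{\mathsf R_B}\le\sqrt{\mathcal E_W}+\sqrt{\Lambda G_W^0/B}.$$

*(ii) For any $m$, the same bound holds with $m(K-K_0)$ in place of $B$ on the right, provided that $K>K_0$, where*
$$K_0=1+2\ln K+\Big\lceil\log_{3/2}\log_2\max\{2,\ m/(\Lambda G_W^0)\}\Big\rceil .$$

The proportional rule thus competes with all linear representations at once, and both leading constants equal one. Batching costs $O(\log K+\log\log m)$ rounds for a fixed instance.

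## 5. Conclusion

Used in the right lottery, uncertainty ranks cost exactly a factor $D_n$ in the worst case. Used deterministically, they can forfeit the whole benefit of active enrollment.

The results have three limits. They concern exact posterior variances or ridge leverages, and not dropout approximations. They concern PEHE, so they do not contradict the gains in uplift ranking that Gao et al. report. Finally, for general features, a design that knows the geometry of $W$ can beat $G_W$, and our upper bounds do not compete with such a design.

## Appendix A. Related Work

**(i) Optimal sampling under a budget.** For constant noise, Ma et al. (2020) derive the root-leverage distribution behind $G_W$ from an asymptotic criterion. Sabato and Munos (2014) give finite-sample guarantees for approaching an oracle sampling distribution by stratification. Kato et al. (2024) optimize covariate and treatment probabilities for the average effect, and Zrnic and Candès (2024) derive oracle rules for M-estimation. These methods compute or estimate a target distribution. Theorem 4.1 reaches the benchmark value without forming one.

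**(ii) Acquisition from uncertainty scores.** Kirsch et al. (2023) study sampling by powers of scores and of ranks, as Schaul et al. (2016) did for experience replay. The proportional and $1/\text{rank}$ rules come from that literature. We know of no earlier determination of their prices. Antos et al. (2010) study the allocation that equalizes variances. Cohn et al. (1996) minimize integrated variance greedily, which requires covariances between candidates.

The closest analysis is that of randomly pivoted Cholesky (Chen et al., 2022), which is the proportional rule for a Gaussian prior with noiseless observations. We borrow its idea of tracking the expected decrease in trace. Noise, arbitrary priors and the exact dependence on $q$ are new here.

**(iii) Decisions from ordinal information.** The quantity in Theorem 4.3(ii) is a Rényi radius, a notion going back to Sibson (1969). Ryabko (1979) solved the Kullback–Leibler version for ordered distributions. Harmonic lotteries also appear in voting (Boutilier et al., 2015). Our contribution is to identify the radius of order $2/3$ with a loss of experimental efficiency, and to evaluate it for ranks.

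## Appendix B. Theoretical Analysis

Throughout, $0/0=0$, and $e_u$ is the $u$-th standard basis vector.

### B.1 Setup: the gain from one round

Condition on the history $\mathcal F$ at the start of a round, and drop time indices. Let $q$ be the enrollment distribution and $C'$ the posterior covariance after the round. Define
$$R=\frac{\mathrm{tr}\,C}n,\qquad s_u=\sigma(\hat\mu;u),\qquad g_u=s_u\sqrt{\ell(u)},\qquad G=G_W(\hat\mu)=\Big(\frac1n\sum_ug_u\Big)^2 .$$
Let $Q$ be diagonal with entries $q_u/s_u^2$, set to zero where $s_u=0$. If $s_u=0$, both posterior means at $u$ lie in $\{0,1\}$. Then $\tau(u)$ is known and $Ce_u=0$.

The function $\sigma^2(\cdot\,;u)$ is a minimum of concave functions. For $c\ge0$, the map $x\mapsto(\sum_u c_u\sqrt{x_u})^2$ is concave and nondecreasing. Hence $G_W$ is concave, and in every round
$$\mathbb EG\le G_W^0.\tag{2}$$

**Lemma B.1 (Covariance update).**

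*(a) If $m=1$, then $\mathbb E[C'\mid\mathcal F]\preceq C-CQC$.*

*(b) For any $m$, let $M=C^{1/2}(I+mC^{1/2}QC^{1/2})^{-1}C^{1/2}$. Then $\mathbb E[C'\mid\mathcal F]\preceq M$ and $mMQM\preceq C-M$.*

*Proof.* All expectations here are conditional on $\mathcal F$. Put $\delta=\tau-\hat\tau$. For each new unit, form the standard augmented inverse-propensity residual
$$\psi_i=\frac{T_i(Y_i-\hat\mu_1(U_i))}{p(U_i)}-\frac{(1-T_i)(Y_i-\hat\mu_0(U_i))}{1-p(U_i)}.$$
Then $\mathbb E[\psi_i\mid\mu,U_i]=\delta(U_i)$. Given only $(U_i,T_i)$, the outcome is Bernoulli with mean $\hat\mu_{T_i}(U_i)$, so $\mathbb E[\psi_i^2\mid U_i]=s_{U_i}^2$.

Let $Z=\sum_{i\le m}e_{U_i}\psi_i/s_{U_i}^2$. The units are independent given $\mu$, so
$$\mathbb E[Z\delta^\top]=mQC,\qquad\mathbb E[ZZ^\top]=mQ+m(m-1)QCQ.$$
The posterior mean minimizes the error matrix in the positive semidefinite order. Comparing it with $\hat\tau+FZ$, for a symmetric matrix $F$, gives
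$$\mathbb EC'\preceq C-mFQC-mCQF+F\big(mQ+m(m-1)QCQ\big)F.\tag{3}$$
For (a), take $F=C$.

For (b), the definition gives $M(I+mQC)=C$. Therefore $mMQC=mCQM=C-M$ and
$$M(mQ+m^2QCQ)M=mCQM=C-M.$$
This proves $mMQM\preceq C-M$. Taking $F=M$ in (3) gives $\mathbb EC'\preceq C-2(C-M)+(C-M)=M$. ∎

**Lemma B.2 (From covariances to variances).** *If $0\preceq M\preceq C$, then $(PM)_{uu}=0$ whenever $g_u=0$, and*
$$\frac1n\mathrm{tr}(MQM)\ge\sum_u\frac{q_u(PM)_{uu}^2}{g_u^2}.$$

*Proof.* If $g_u=0$, then $Pe_u=0$ or $Ce_u=0$, and the latter implies $Me_u=0$. In general, Cauchy–Schwarz gives $(PM)_{uu}^2\le P_{uu}\|Me_u\|^2$. Apply this in $\mathrm{tr}(MQM)=\sum_uQ_{uu}\|Me_u\|^2$. ∎

We use Hölder's inequality in the following form. If $x\ge0$ vanishes wherever $g$ does, then for every $I\subseteq[n]$,
$$\sum_u\frac{x_u^3}{g_u^2}\ge\frac{(\sum_{u\in I}x_u)^3}{(\sum_{u\in I}g_u)^2}.\tag{4}$$

### B.2 Finite-sample error bounds

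*Proof of Theorem 4.1.* The risk is nonincreasing, so we need only consider times at which it is positive.

**Step 1: one enrollment.** On $\{R_t>0\}$, set
$$\Gamma_t=\Big(n^2\sum_u q_t(u)\,\bar v_t(u)^2/g_{t,u}^2\Big)^{-1},$$
and set $\Gamma_t=0$ otherwise. Inequality (4) with $x=q_t^{1/3}\bar v_t^{2/3}$ gives $\Gamma_t\le\bar\rho\,G_t$. Since $\tau\in W$, we have $PC_t=C_t$. Lemmas B.1(a) and B.2 yield
$$R_t-\mathbb E[R_{t+1}\mid\mathcal F_t]\ \ge\ \sum_u\frac{q_t(u)v_t(u)^2}{g_{t,u}^2}\ =\ \frac{R_t^2}{\Gamma_t}.$$

**Step 2: telescoping.** By Cauchy–Schwarz, $\mathbb E[R_t^2/\Gamma_t]\ge\mathsf R_t^2/\mathbb E\Gamma_t$. Hence
$$\frac1{\mathsf R_{t+1}}-\frac1{\mathsf R_t}\ge\frac{\mathsf R_t-\mathsf R_{t+1}}{\mathsf R_t^2}\ge\frac1{\mathbb E\Gamma_t}.\tag{5}$$
By (2), $\mathbb E\Gamma_t\le\bar\rho\,G_W^0$. Summing proves the first claim.

**Step 3: the true noise levels.** Let $I=\{u:\sum_tq_t(u)=\infty\}$. By the conditional Borel–Cantelli lemma, both arms of each $u\in I$ are sampled infinitely often. On the $\mathcal F_\infty$-event $\{u\in I\}$, the two means at $u$ are limits of sample averages. Lévy's upward theorem then gives $g_{t,u}\to\sigma(\mu;u)\sqrt{\ell(u)}$ almost surely on that event.

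For $u\notin I$, we have $q_t(u)\to0$. Thus, along times with $R_t>0$,
$$\sum_{u\in I}q_t(u)^{1/3}\bar v_t(u)^{2/3}\ge\bar\rho^{-1/3}-o(1).$$
Applying (4) with this $I$ gives $\limsup_t\Gamma_t\le\bar\rho\,G_W(\mu)$ almost surely. Since $\Gamma_t\le\bar\rho n$, the reverse Fatou lemma gives $\limsup_t\mathbb E\Gamma_t\le\bar\rho\,\mathbb EG_W(\mu)$. Summing (5) proves the second claim. ∎

*Proof of Corollary 4.2.* Enrollment is independent of the treatments and outcomes. Given the enrolled profiles, the pseudo-outcomes are independent, have means $\tau(U_i)$, and have variances at most $4$. The conditional error matrix of the ridge coefficient is therefore at most
$$V_B^{-1}\big(4(V_B-\lambda I)+\lambda^2S^2I\big)V_B^{-1}=4V_B^{-1}.$$

Let $\Phi$ have rows $\phi(u)^\top$, let $W$ be its column space, and put $C_t=\Phi V_t^{-1}\Phi^\top$. By the Sherman–Morrison formula, enrolling $u$ subtracts $C_te_ue_u^\top C_t/(1+v_t(u))$ from $C_t$. Since $v_t(u)\le L^2/\lambda$, the conclusion of Lemma B.1(a) holds with the constant $s_u^2=1+L^2/\lambda$. Steps 1 and 2 give
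$$\mathbb E\,\mathrm{tr}(C_B)/n\le\bar\rho\,(1+L^2/\lambda)\,d_{\rm eff}/B.$$
Multiply by $4$. ∎

**Remark B.3 (Enrollment without replacement).** Suppose $\tau\in W$, $B<n$, and each enrolled profile is removed. Run the proportional rule or the rank lottery on the remaining pool, with $\bar\rho=1$ or $D_n$ respectively. Let $\bar G\le\dim W$ bound the benchmark over all subpools of more than $n-B$ profiles and all posterior means.

Let $Z_t$ be the total variance over the remaining pool. Step 1 applied to that pool gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-Z_t^2/(\bar\rho n\bar G)$, because removal only lowers the total. By Step 2, the expected squared PEHE over unenrolled profiles is at most $\frac n{n-B}\cdot\bar\rho\,\bar G/B$.

### B.3 Lower bounds and exact prices

We use the van Trees inequality (Gill and Levit, 1995). Let $\theta$ have an absolutely continuous density $\nu$ on a compact interval, vanishing at the endpoints. Let the data take finitely many values, with positive smooth probabilities and Fisher information $\mathcal I(\theta)$. Then every estimator satisfies
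$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\mathbb E\,\mathcal I(\theta)+\int\nu'^2/\nu\Big)^{-1}.$$

*Proof of Theorem 4.3.* Theorem 4.1 gives both upper bounds. For (ii), use a minimizing $q$ on each cell, which exists by lower semicontinuity.

**Step 1: priors whose normalized variances never move.** Fix $w\in\Delta_n$, $s\in(0,1]^n$ and $\varepsilon>0$. Choose $b_u\in(0,\frac12]$ with $4b_u(1-b_u)=s_u^2$, and set
$$\mu_1(u)=b_u+\tfrac12\theta\sqrt{w_u},\qquad\mu_0(u)=b_u-\tfrac12\theta\sqrt{w_u}.$$
Give $\theta$ the density $c^{-1}\cos^2(\pi\theta/2c)$ on $[-c,c]$, for which $\int\nu'^2/\nu=\pi^2/c^2$. Take $c$ so small that $4\mu_z(u)(1-\mu_z(u))\ge s_u^2/(1+\varepsilon)$ for all $u$, $z$ and $\theta$.

Then $\tau=\theta\sqrt w$ and $v_t=w\,\mathrm{Var}(\theta\mid\mathcal F_t)$. The posterior variance is always positive, so $\bar v_t=w$ after every history. For $W=\mathrm{span}(\sqrt w)$,
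$$\ell(u)=nw_u,\qquad G_W^0=\frac1n\Big(\sum_us_u\sqrt{w_u}\Big)^2 .$$

**Step 2: the information bound.** Let $\xi_u$ be the expected fraction of the budget spent on $u$. One outcome at $u$, in either arm, has Fisher information at most $(1+\varepsilon)w_u/s_u^2$. The design probabilities given the history do not depend on $\theta$. The score is therefore a sum of martingale differences, and these informations add.

Since $\mathsf R_B=\mathbb E(\hat\theta-\theta)^2/n$, van Trees gives
$$\frac{B\,\mathsf R_B}{G_W^0}\ge\left[\Big(\sum_us_u\sqrt{w_u}\Big)^2\Big((1+\varepsilon)\sum_u\frac{\xi_uw_u}{s_u^2}+\frac{\pi^2}{c^2B}\Big)\right]^{-1}.\tag{6}$$

**Step 3: the worst noise levels.** Define
$$J(\xi;w,s)=\Big(\sum_us_u\sqrt{w_u}\Big)^2\sum_u\frac{\xi_uw_u}{s_u^2}.$$
On the support of $w$, take $s_u\sqrt{w_u}$ proportional to $(\xi_uw_u^2)^{1/3}+\eta$. Rescaling $s$ leaves $J$ unchanged, so we may keep $s\le1$. As $\eta\downarrow0$,
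$$J(\xi;w,s)\to\Big(\sum_u\xi_u^{1/3}w_u^{2/3}\Big)^3=\frac1{\rho(w,\xi)}.\tag{7}$$
For Algorithm 1, $\xi=q(w)$ whatever $s$ is. Letting $B\to\infty$ in (6), and then $\varepsilon,\eta\to0$, proves (i).

**Step 4: rules with memory.** Fix $0<r<\rho(\mathcal P)$ and a maximizing cell $\mathcal C$. For every $\xi\in\Delta_n$, some $w\in\mathcal C$ has $\rho(w,\xi)>r$. By (7), there are $s$ and $\varepsilon$ with $(1+\varepsilon)J(\xi;w,s)<1/r$. This inequality persists, with a positive margin, on a neighborhood of $\xi$.

Finitely many such neighborhoods cover $\Delta_n$. Take the corresponding priors, and choose $B_0$ so that the term of order $1/B$ in (6) is below every margin.

Under each of these priors, a $\mathcal P$-rule sees the cell $\mathcal C$ at all times. It therefore has the same $\xi$ under all of them. For a prior whose neighborhood contains this $\xi$, inequality (6) gives $B\,\mathsf R_B\ge rG_W^0$. ∎

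*Proof of Corollary 4.4.*

**Step 1: the lottery has price at most $D_n$.** Let $w_1\ge\dots\ge w_n$ have partial sums $F_k$. Since $F_{k-1}\ge(k-1)w_k$, concavity of $x^{2/3}$ gives
$$a_kw_k^{2/3}=(kw_k)^{2/3}-((k-1)w_k)^{2/3}\ge F_k^{2/3}-F_{k-1}^{2/3}.$$
Summing yields $\sum_ka_kw_k^{2/3}\ge1$, that is, $\rho(w,h)\le D_n$.

**Step 2: optimality.** Suppose $\rho(w,q)\le D$ for all strictly decreasing $w$. By continuity, the same holds when $w$ is uniform on $[k]$. Thus
$$\sum_{j\le k}q_j^{1/3}\ge D^{-1/3}k^{2/3}=D^{-1/3}\sum_{j\le k}a_j\qquad\text{for all }k.$$
The sequence $a_j^2$ is positive and decreasing. Summation by parts, followed by Hölder's inequality, gives
$$D^{-1/3}D_n\le\sum_ja_j^2q_j^{1/3}\le D_n^{2/3}.$$
Hence $D\ge D_n$, and equality forces $q=h$. Theorem 4.3 now gives the first two claims. The bounds on $D_n$ follow from $a_1=1$, from $a_k\ge\frac23k^{-1/3}$, and from $a_k\le\frac23(k-1)^{-1/3}$ for $k\ge2$.

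**Step 3: the table.**

- For $q_k=1/(kH_n)$, the bound $w_k\le1/k$ gives $w_k^{2/3}k^{-1/3}\ge w_k$. So $\rho\le H_n$, with equality at a point mass.
- For uniform $q$, we have $\rho=n(\sum_uw_u^{2/3})^{-3}$, whose maximum is $n$.
- For the most uncertain profile, $\rho=(\max_uw_u)^{-2}$, whose maximum is $n^2$.
- For the power rule, take $v=(1,x,\dots,x)$ with $x=(n-1)^{-3/(\beta+2)}$, and put $y=(n-1)^{(\beta-1)/(\beta+2)}$. Then $(n-1)x=y$ and $(n-1)x^\beta=y^{-2}$. Substitution gives $\rho=\frac18(1+y)^2(1+y^{-2})\ge\frac18\max\{y^2,y^{-2}\}$. ∎

*Proof of Theorem 4.5.* Let $B$ run over multiples of $m$, and put $x_B=N_1/B$.

**Step 1: the risk of an allocation.** After $N$ observations, a $\mathrm{Beta}(\alpha,\alpha')$ prior has posterior variance $\hat\mu(1-\hat\mu)/(\alpha+\alpha'+N+1)>0$. If some $N_j$ stays bounded, then $BR_B\to\infty$. Otherwise, the strong law gives $N_jv_B(j)\to\sigma_j^2>0$ almost surely for both segments. Then $BR_B=(1+o(1))f(x_B)$, where
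$$f(x)=\frac{\omega_1\sigma_1^2}x+\frac{\omega_2\sigma_2^2}{1-x}=(\sigma_1^2+\sigma_2^2)\Big(1+\frac{(x-\omega_1)(x-x^*)}{x(1-x)}\Big),\qquad x^*=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2}.$$
So $f(x)<\sigma_1^2+\sigma_2^2$ only in the open interval $O$ between $\omega_1$ and $x^*$.

**Step 2: the allocation leaves $O$.** Fix a compact interval $O'\subset O$. It has positive distance from both $\omega_1$ and $x^*$. Hence the three rankings are the same for all large $B$ with $x_B\in O'$, and the rule picks the same segment at all such times. By symmetry, suppose it picks segment 1.

Then $x_B$ increases while it lies in $O'$. It must exit at the upper end, since otherwise it would tend to $1$. A later return penetrates $O'$ by at most one step, of size at most $m/B$, before it moves up again.

So $x_B$ has no limit point in the interior of $O'$, and hence none in $O$. It follows that $\liminf BR_B\ge\sigma_1^2+\sigma_2^2$ almost surely. Fatou's lemma gives the inequality.

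**Step 3: uniform enrollment.** Here $x_B\to\omega_1$, so $BR_B\to\sigma_1^2+\sigma_2^2$ almost surely. Also $BR_B\le\sum_{j,z}B/(N_{j,z}+1)$, where the segment-by-arm counts $N_{j,z}$ are $\mathrm{Bin}(B,\omega_j/2)$. The right side is bounded in $L^2$, so the expectations converge. ∎

### B.4 Nonlinear effects and batched enrollment

*Proof of Theorem 4.6.* For the rank lottery, $h_k\ge8/(27kD_n)$ and $w_k\le1/k$. This gives the stated $\Lambda$.

**Step 1: one round without linearity.** Let $M=C$ for (i), and let $M$ be the matrix of Lemma B.1(b) for (ii). Put
$$r=\frac{\mathrm{tr}\,M}n,\quad\gamma=\frac{\mathrm{tr}(MQM)}n,\quad\epsilon_u=\big((I-P)M(I-P)\big)_{uu},\quad c_u=\big(M_{uu}-\sqrt{M_{uu}\epsilon_u}\big)_+ .$$
Cauchy–Schwarz for the form $M$ gives $|((I-P)M)_{uu}|\le\sqrt{M_{uu}\epsilon_u}$, so $c_u\le|(PM)_{uu}|$. Also $c_u\le v(u)\le\Lambda nR\,q_u$. Write $\bar c=n^{-1}\sum_uc_u$. When $R>0$, Lemma B.2 and (4) give
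$$\gamma\ge\frac1{\Lambda nR}\sum_u\frac{c_u^3}{g_u^2}\ge\frac{\bar c^3}{\Lambda RG}.$$
Thus $\bar c\le(\Lambda RG\gamma)^{1/3}$, which also holds when $R=0$ or $G=0$, since then $\bar c=0$.

Since $M\preceq C$, we have $\mathbb E[n^{-1}\sum_u\epsilon_u]\le\mathcal E_W$. Cauchy–Schwarz then gives $\mathbb E\bar c\ge\mathbb Er-\sqrt{\mathbb Er\cdot\mathcal E_W}$. Hölder's inequality with three equal exponents, together with (2), yields
$$\big(\mathbb Er-\sqrt{\mathbb Er\cdot\mathcal E_W}\big)_+^3\le\Lambda G_W^0\;\mathbb ER\;\mathbb E\gamma.\tag{8}$$

Let $x_k$ be the square root of the risk after $k$ rounds, and let $b_k=x_k-\sqrt{\mathcal E_W}$. Both sequences are nonincreasing. We may assume $b_K>0$, since otherwise there is nothing to prove.

**Step 2: sequential enrollment.** In case (i), $\mathbb Er=\mathbb ER=x_k^2$, and Lemma B.1(a) gives
$$\mathbb E\gamma\le x_k^2-x_{k+1}^2\le2x_k(b_k-b_{k+1}).$$
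So (8) implies $b_k^3\le2\Lambda G_W^0(b_k-b_{k+1})$. By convexity,
$$b_{k+1}^{-2}-b_k^{-2}\ge\frac{2(b_k-b_{k+1})}{b_k^3}\ge\frac1{\Lambda G_W^0}.$$
Summing proves (i).

**Step 3: the batch recursion.** In case (ii), Lemma B.1(b) gives $\mathbb Er\ge x_{k+1}^2$ and $m\,\mathbb E\gamma\le x_k^2-x_{k+1}^2$. The left side of (8) is nondecreasing in $\mathbb Er$. With $A=\Lambda G_W^0/m$, we obtain
$$x_{k+1}^3b_{k+1}^3\le A\,x_k^2(x_k+x_{k+1})(b_k-b_{k+1}).$$
Since $x_k/x_{k+1}\le b_k/b_{k+1}$, this implies $b_{k+1}^6\le A\,b_k^2(b_k^2-b_{k+1}^2)$. In terms of $y_k=A/b_k^2$, it reads
$$y_{k+1}-y_k\ge(y_k/y_{k+1})^2.\tag{9}$$

**Step 4: solving the recursion.** We have $y_0\ge A$ because $|\tau|\le1$, and (9) gives $y_{k+1}\ge y_k^{2/3}$. Hence $y_{k_0}\ge\frac12$ for
$$k_0=\big\lceil\log_{3/2}\log_2\max\{2,1/A\}\big\rceil.$$
By (9) and the inequality $z^2\ge1+2\ln z$, the quantity $y_k+2\ln y_k$ grows by at least $1$ in each round. It exceeds $-1$ at $k_0$, so
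$$y_K+2\ln y_K\ge K-k_0-1.$$
Either $y_K\ge K$, or $y_K\ge K-k_0-1-2\ln K$. In both cases $y_K\ge K-K_0$, which is (ii). ∎
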